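\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\trN}{\operatorname{tr}_N}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dd}{\mathsf{d}}
\allowdisplaybreaks

\title{Replicated Annealing Reaches the Algorithmic Threshold\\ of Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

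\begin{abstract}
Replicated annealing runs several copies of a local Markov chain on one non-convex objective and couples them so that they gradually agree. We show that a scheme of this kind reaches the conjectured limit $\ALG$ of efficient optimization for Ising mixed $p$-spin glasses. For every finite mixture without external field and every $\varepsilon>0$, Glauber dynamics on a constant number of replicas, run for a constant number of sweeps, attains energy $\ALG-\varepsilon$ per spin with exponentially small failure probability. The temperature is fixed, the coupling is symmetric and independent of the instance, and every slower annealing speed works as well. In models with no overlap gap, a class expected to contain the Sherrington--Kirkpatrick model, the chain finds near-ground states in a linear number of single-spin updates. Unlike the guarantee for incremental message passing, ours does not assume that the extended Parisi functional has a minimizer.
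\end{abstract}

\section{Introduction}

Many learning problems require optimizing a random, high-dimensional, non-convex function of discrete variables. The standard general-purpose method is simulated annealing~\cite{KGV}, which updates one variable at a time while the target distribution changes slowly. Baldassi et al.~\cite{Baldassi} observed that annealing performs much better on networks with binary weights when several replicas are run together and attracted to one another. Elastic averaging~\cite{EASGD} and Entropy-SGD~\cite{EntropySGD} apply related couplings to continuous weights. The evidence for these methods is largely numerical or heuristic. A basic question is whether an annealed reversible chain, with or without replicas, can provably match the specialized algorithms designed for a given landscape.

Mean-field spin glasses give this question a precise form, because the value to be matched is known. Their maximum $\OPT$ is given by the zero-temperature Parisi formula~\cite{AC}. Following Subag's Hessian method on the sphere~\cite{Subag}, Montanari~\cite{Montanari} and El Alaoui, Montanari and Sellke~\cite{AMS} developed incremental message passing on the hypercube. It attains a value $\ALG\le\OPT$, defined by an extended Parisi formula, provided that the infimum in this formula is attained. Jekel, Sandhu and Shi~\cite{JSS} gave a Hessian method for the Sherrington--Kirkpatrick (SK) model. Huang and Sellke~\cite{HS} proved, for even mixtures, that algorithms with a dimension-free Lipschitz dependence on the disorder cannot exceed $\ALG$. It is conjectured that no efficient algorithm can. The algorithms that reach $\ALG$ move through the interior of the cube and rely on Onsager corrections or spectral computations.

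\textbf{Related Work:~}Much less is known about reversible dynamics. On the sphere, non-sharp energy bounds for Langevin dynamics are given in~\cite{BGJ}, and Sellke~\cite{Sellke} showed that low-temperature Langevin dynamics reaches $\ALG$ in \emph{pure} models. His proof uses the fact that every approximate local maximum of a pure spherical model already has energy at least about $\ALG$. No such fact is available on the hypercube. For the SK model, sampling is now possible throughout the high-temperature phase~\cite{DHMR,HLY}, in particular by simulated annealing. That phase only contains energies up to $1/2$, whereas $\OPT\approx0.763$. Exact equations for a bounded number of sequential sweeps are derived in~\cite{DGPZ} and solved numerically. For replicated annealing, convergence criteria are given in~\cite{GLV}, and thresholds are studied by simulation and physics methods in~\cite{ART,ABRT}. Averaged annealed chains reach the threshold of tensor PCA~\cite{DS}, which is a planted problem. To our knowledge, no annealed single-spin dynamics has been shown to reach $\ALG$ on the hypercube, for any mixture.

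\textbf{Contribution:~}We construct a coupling of a constant number of replicas for which Glauber dynamics reaches $\ALG-\varepsilon$, for every finite mixture without external field. The coupling rewards agreement at each site and steers the histogram of the site averages along a prescribed path. We prove no mixing bound. We show that a slowly driven chain satisfies a second-order optimality condition at most times. This condition forces the changing coupling to do work on the system, and the work can only be stored as energy. A duality argument then shows that the total work can be made at least $\ALG-\varepsilon$, whether or not the extended Parisi functional has a minimizer.

Several ingredients have precedents. Parayil et al.~\cite{PBGG} analyze consensus-coupled Langevin chains by separating their mean from a consensus error and differentiating a relative entropy. They use a log-Sobolev inequality and vanishing disagreement, and we have neither. That bounded entropy dissipation forces local equilibrium without mixing is the principle of~\cite{BCESZ,LMRRW}. Second-order conditions for low-temperature dynamics appear in~\cite{Sellke}. Uniform control of the Hessian spectrum is due to~\cite{Subag}, and free probability is used in~\cite{JSS} to find good Hessian directions with prescribed coordinate variances. The stochastic control problem behind our schedule is that of~\cite{AMS}.

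\textbf{Notation:~}The indices $a,c\in\{1,\ldots,n\}$ label replicas and $i,j\in\{1,\ldots,N\}$ label sites. For $v\in\R^N$, $|v|$ is the Euclidean norm and $\av{v}=N^{-1}\sum_iv_i$. Products and functions of vectors are taken entrywise, and a diagonal matrix inside $\av{\cdot}$ stands for its diagonal. We write $\trN=N^{-1}\operatorname{tr}$ and $\mathbf e_i$ for the $i$-th basis vector. The interval $[-1,1]$ is regarded as a subset of the circle $\T=\R/2\pi\mathbb Z$. Items with the prefix S are in the supplementary material.

\section{Problem formulation}

Fix a non-zero polynomial $\xi(t)=\sum_{p=2}^Pc_p^2t^p$. The mixed $p$-spin Hamiltonian is
\begin{equation}
H(x)=\sum_{p=2}^P\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\ldots,i_p=1}^Ng_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
with independent standard Gaussian coefficients, so that $\E H(x)H(x')=N\xi(\av{xx'})$. The goal is to maximize $H$ over $\{\pm1\}^N$. The SK model is $\xi(t)=t^2/2$.

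Let $\mathcal L$ be the set of $\gamma:[0,1)\to[0,\infty)$ for which $\xi''\gamma$ is integrable and has finite variation on $[0,t]$ for each $t<1$. The Parisi functional is
\[
\mathsf P(\gamma)=\phi_\gamma(0,0)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,dt,
\]
where $\partial_t\phi_\gamma+\frac12\xi''(t)\big(\partial_x^2\phi_\gamma+\gamma(t)(\partial_x\phi_\gamma)^2\big)=0$ and $\phi_\gamma(1,x)=|x|$. The almost sure limit $\OPT$ of $\max_xH(x)/N$ is the infimum of $\mathsf P$ over non-decreasing integrable $\gamma\ge0$~\cite{AC}. The algorithmic threshold~\cite{AMS,HS} is
\begin{equation}
\ALG=\inf_{\gamma\in\mathcal L}\mathsf P(\gamma).
\end{equation}
The model has \emph{no overlap gap} if the infimum defining $\OPT$ is attained at a strictly increasing $\gamma$. In that case $\ALG=\OPT$~\cite{AMS}.

A state of the replicated system is $X=(x^1,\ldots,x^n)\in(\{\pm1\}^N)^n$. Its mean, the histogram of its mean, and its average energy are
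\begin{equation}
m=\frac1n\sum_ax^a,\qquad \mu=\frac1N\sum_i\delta_{m_i},\qquad F(X)=\frac1{nN}\sum_aH(x^a).
\end{equation}
We seek a path of Gibbs measures
\begin{equation}\label{eq:general}
\pi_t(X)\propto\exp\Big(\beta\sum_aH(x^a)+\mathcal V_t(\mu)\Big),\qquad t\in[0,1],
\end{equation}
with a coupling $\mathcal V_t$ independent of $H$, along which Glauber dynamics reaches $F\ge\ALG-\varepsilon$. The pairwise coupling of classical replicated annealing has this form, since $\sum_{a<c}x^a\cdot x^c$ is a function of the second moment of $\mu$.

\section{Replicated Glauber annealing}

Our coupling has two parts. The first is the probability measure
\begin{equation}
\nu(X)=\prod_{i=1}^N\bigg[(n+1)\binom{n}{n(1+m_i)/2}\bigg]^{-1}.
\end{equation}
Under $\nu$ each $m_i$ is uniform on the grid $\{-1,-1+2/n,\ldots,1\}$. Given all other spins, $x_i^a=+1$ with probability $(\ell+1)/(n+1)$, where $\ell$ counts the other replicas that are $+1$ at site $i$. Thus $\nu$ is an attraction between replicas that cancels the entropic cost of agreement.

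The second part penalizes the distance from $\mu$ to a target probability measure $\rho_t$ on $[-1,1]$. For a signed measure $\delta$ on $\T$, define
\[
\mathsf k(u)=\frac1{2\pi}\sum_{l\in\mathbb Z}\frac{\cos(lu)}{1+l^6},\qquad \|\delta\|_*^2=\iint\mathsf k(u-u')\,\delta(du)\delta(du').
\]
The kernel $\mathsf k$ is of class $C^4$. Given a stiffness $\kappa_t>0$, we set $\beta=n^{-1/2}$ and
\begin{equation}\label{eq:pi}
\Psi_t(X)=\frac{\kappa_t}2\|\mu-\rho_t\|_*^2,\qquad
\pi_t(X)\propto\nu(X)\exp\Big(\beta\sum_aH(x^a)-\sqrt n\,N\,\Psi_t(X)\Big).
\end{equation}
This is of the form~\eqref{eq:general}. A single site feels the penalty through its first variation,
\begin{equation}
\psi=\psi_{t,X}=\kappa_t\,\mathsf k*(\mu-\rho_t).
\end{equation}
Algorithm~\ref{alg} runs heat-bath dynamics for $\pi_t$. Its parameter $T$ is the expected number of sweeps.

\begin{algorithm}[t]
\caption{Replicated Glauber annealing}\label{alg}
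\begin{algorithmic}[1]
\STATE \textit{Input}: $H$, a schedule $(\rho_t,\kappa_t)_{t\in[0,1]}$, $n$ and $T$
\STATE \textit{Initialization}: let $m_i$ be the $(i-\frac12)/N$ quantile of $\rho_0$, rounded to the grid. Independently for each $i$, draw $(x_i^a)_{a\le n}$ uniformly among the sign vectors with mean $m_i$
\FOR{each point $t$ of a Poisson process of rate $nNT$ on $[0,1]$, in increasing order}
\STATE \textit{Choose} $(a,i)$ uniformly at random
\STATE \textit{Resample} $x_i^a$ from its conditional law under $\pi_t$
\ENDFOR
\STATE \textit{Output} the replica with the largest value of $H$
\end{algorithmic}
\end{algorithm}

\begin{remark}
To leading order, an update copies the spin of a random replica at the same site. The objective only adds a bias of order $\beta$. Each replica is therefore at high temperature, while the average energy $F$ is at inverse temperature $n\beta=\sqrt n$. An update needs one local field of one replica, the value of $m_i$, and the $n+1$ counts that make up $\mu$. It uses no record of earlier states.
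\end{remark}

\section{Main Results}

The target $\rho_t$ will be the law of a driftless diffusion with volatility $\sigma_t$. The function $\sigma_t$ appears only in the analysis. For a probability measure $\mu$ on $[-1,1]$, define the \emph{gain rate}
\begin{equation}
G_t(\mu)=\xi''\Big(\int u^2\,d\mu\Big)^{1/2}\Big(\int\sigma_t\,d\mu\Big)\Big(\int\sigma_t^2\,d\mu\Big)^{1/2}.
\end{equation}
For an accuracy $\varepsilon\in(0,1)$, we require the following of the schedule.

\begin{condition}\label{cond}
There are $\eta\in(0,1)$, $L\ge1$, $\kappa>0$ and jointly measurable functions $\sigma_t:\T\to[0,L]$ such that:
\begin{enumerate}
\item[(i)] $\sigma_t$ is $L$-Lipschitz and vanishes outside $[-1+\eta,1-\eta]$. The function $\sigma_t^2$ is smooth, and its derivatives of orders $0$ to $3$ are bounded by $L$.
\item[(ii)] $\int f\,d\rho_t-\int f\,d\rho_0=\frac12\int_0^t\int\sigma_s^2f''\,d\rho_s\,ds$ for all $f\in C^2(\T)$ and $t\in[0,1]$.
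\item[(iii)] $\int_0^1G_t(\rho_t)\,dt\ge\ALG-\varepsilon$.
\item[(iv)] $\kappa_t=\kappa e^{(4L+2)(1-t)}$, and $G_t(\mu)+\kappa\|\mu-\rho_t\|_*^2\ge G_t(\rho_t)-\varepsilon$ for all $t$ and all probability measures $\mu$ on $[-1,1]$.
\end{enumerate}
\end{condition}

Condition~\ref{cond} involves only $\xi$ and $\varepsilon$, and we will show that it can always be met. From now on, $C$ and the constants in $O(\cdot)$ may depend on $\xi$, $\varepsilon$ and the schedule, but not on $n$, $N$, $T$ or $t$.

\subsection{Work and local equilibrium}

By (ii), the $l$-th Fourier coefficient of $\rho_t$ is $O(l^2)$-Lipschitz in $t$. Hence $t\mapsto\Psi_t(X)$ is Lipschitz, and termwise differentiation gives, for almost every $t$,
\begin{equation}\label{eq:work}
-\partial_t\Psi_t=(2L+1)\kappa_t\|\mu-\rho_t\|_*^2+\frac12\int\sigma_t^2\psi''\,d\rho_t .
\end{equation}
This is the rate at which the schedule does work on the system. It is large when the potential $\psi$ that holds the histogram in place is strongly curved.

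Let $X_t$ be the state of Algorithm~\ref{alg} at time $t$. To obtain exponential probability bounds, we allow its law to be reweighted. For fixed $H$, call a positive function $h$ of the state a \emph{weight} if $\E[h(X_1)\mid H]=1$ and $|\log h|\le N$, and write
\[
\E_t[f]=\E\big[h(X_1)f(X_t)\mid H\big].
\]
Our first result says that the replicas have nearly equal overlaps with their mean, and that the curvature of $\psi$ is at least about twice the gain rate. It holds for every \emph{regular} $H$. Regularity (Definition~\ref{def:reg}) is a property of the derivatives of $H$ that fails with exponentially small probability.

\begin{theorem}\label{thm:local}
Suppose that Condition~\ref{cond} holds, $n\ge8/\eta$, $N\ge n^2$, $T\ge n^2$, and $H$ is regular. Then, for every weight $h$,
\begin{align}
\int_0^1\E_t\Big[\frac1n\sum_a\big|\av{x^am}-\av{m^2}\big|\Big]dt&\le Cn^{-1/4},\label{eq:consensus}\\
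\int_0^1\E_t\Big[G_t(\mu)-\frac12\int\sigma_t^2\psi''\,d\mu\Big]dt&\le\varepsilon+Cn^{-1/4}.\label{eq:curvature}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:proof1}. Combining~\eqref{eq:curvature} with~\eqref{eq:work} and an entropy balance gives the main theorem.

\begin{theorem}\label{thm:main}
For every mixture $\xi$ and every $\varepsilon\in(0,1)$, there is a schedule satisfying Condition~\ref{cond}. For any such schedule there are $n_0$ and $c>0$ with the following property. For every $n\ge n_0$, all $N\ge N_0(n)$ and every $T\ge n^2$,
\begin{equation}
\Prob\bigg(\frac1n\sum_{a=1}^n\frac{H(x^a)}N\ge\ALG-6\varepsilon\ \text{ at time }t=1\bigg)\ge1-e^{-cN}.
\end{equation}
The probability is over both $H$ and the chain.
\end{theorem}

The proof is in Section~\ref{sec:proof2}. There is no upper bound on $T$, which may depend on $N$. The guarantee therefore covers every time scale from a constant number of sweeps to full equilibration.

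\begin{corollary}\label{cor}
For every $\xi$ and $\delta\in(0,1)$ there are a schedule and constants $n$ and $c>0$ such that, for large $N$, Algorithm~\ref{alg} with $T=n^2$ has the following properties with probability at least $1-e^{-cN}$. It makes at most $2n^3N$ single-spin updates, and its output $x$ satisfies $H(x)\ge(\ALG-\delta)N$. If $\ALG=\OPT$, in particular if there is no overlap gap, then at least $(1-\delta)n$ of the final replicas satisfy
\[
H(x^a)\ge(1-\delta)\max_{x\in\{\pm1\}^N}H(x).
\]
\end{corollary}

The proof is in Section~\ref{sec:proofcor}.

\section{Conclusion}

We have shown that Glauber dynamics on a constant number of symmetrically coupled replicas reaches the algorithmic threshold of Ising mixed $p$-spin glasses in a linear number of updates. The result has three limitations. First, the coupling is not pairwise, and its schedule depends on $\xi$ and $\varepsilon$. We make no claim about pairwise coupling or about a single chain. Second, the schedule is obtained by a compactness argument, and we give no explicit bound on $n$ in terms of $\varepsilon$. Third, when $\ALG<\OPT$ we do not prove that the chain stays below $\ALG$ on short time scales. It would be interesting to extend the argument to external fields and to perceptron models.

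\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thedefinition}{S\arabic{definition}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

We begin with the properties of $H$ that the proofs use. Fix an integer
\begin{equation}\label{eq:K}
K\ge\big(L+L^2\sqrt{\xi''(1)}\big)/\varepsilon .
\end{equation}
For vectors $m\in[-1,1]^N$ and $\sigma\in[0,L]^N$, put
\[
W=\nabla^2H(m),\qquad S=\diag(\sigma),\qquad\chi=\xi''(\av{m^2}),\qquad r=\sqrt{\chi\av{\sigma^2}},
\]
and define matrices
\begin{equation}\label{eq:R}
R_{-1}=0,\qquad R_0=I,\qquad R_{k+1}=WSR_k-\chi\av{\sigma}SR_{k-1},\qquad V_k=SR_k .
\end{equation}

\begin{definition}\label{def:reg}
Let $C_0=C_0(\xi)$ be a sufficiently large constant. We call $H$ \emph{regular} if:
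\begin{enumerate}
\item[(R1)] $\|\nabla^kH(x)\|_{\rm op}\le C_0N^{1-k/2}$ for all $x\in[-1,1]^N$ and $0\le k\le3$, where $\|\cdot\|_{\rm op}$ is the injective norm.
\item[(R2)] For all $m,x\in[-1,1]^N$, all $\sigma\in[0,L]^N$, all diagonal $D$ with $\|D\|_{\rm op}\le1$ and all $0\le k,l<K$, the following hold up to an additive error of at most $n^{-2}$:
\begin{align}
\trN(V_l^\top DV_k)&\approx\mathbf 1_{l=k}\,\av{D\sigma^2}\,r^{2k},\label{eq:tr1}\\
\trN\big(V_l^\top\nabla^2H(x)DV_k\big)&\approx\xi''(\av{xm})\Big(\mathbf 1_{l=k+1}\av{\sigma}\av{D\sigma^2}r^{2k}+\mathbf 1_{k=l+1}\av{D\sigma}\av{\sigma^2}r^{2l}\Big).\label{eq:tr2}
\end{align}
\end{enumerate}
\end{definition}

The parameters are chosen in the order $\varepsilon$, schedule, $K$, $n$, $N$. In particular, $C$ may depend on $K$.

We write $X^{ai}$ for $X$ with the spin $x_i^a$ flipped, and
\[
\dd_{ai}v=\tfrac12\big(v|_{x_i^a=1}-v|_{x_i^a=-1}\big)
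\]
for the discrete derivative. Let $\tau_{ai}$ be the conditional mean of $x_i^a$ under $\pi_t$, given all other spins. The chain jumps from $X$ to $X^{ai}$ at rate $T\mathsf c_{ai}(X)$, where $\mathsf c_{ai}=(1-x_i^a\tau_{ai})/2$.

For fixed $H$ and a weight $h$, let $p_t$ be the law of $X_t$ and let $h_t(X)=\E[h(X_1)\mid X_t=X]$. Then $\E_t$ is expectation under $\tilde p_t=p_th_t$. The failure of detailed balance for $\tilde p_t$ is measured by
\[
\mathcal I_t=\sum_X\sum_{a,i}\Big(\sqrt{\tilde p_t(X)\mathsf c_{ai}(X)}-\sqrt{\tilde p_t(X^{ai})\mathsf c_{ai}(X^{ai})}\Big)^2 .
\]

\section{Useful Lemmas}

\begin{lemma}\label{lem:reg}
There is $c=c(\xi)>0$ such that, for fixed $L,K,n$ and large $N$, $H$ is regular with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
Property (R1) holds with probability $1-e^{-c'N}$ for some $c'(\xi)>0$, even on the ball of radius $2\sqrt N$. This is \cite[Proposition 1.11]{Sellke} applied to each degree; see also \cite[Proposition 2.3]{HS}.

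For (R2), first fix $(m,x,\sigma,D)$. Choose $b_m,b_x\in\R^2$ with $|b_m|^2=\chi$, $|b_x|^2=\xi''(\av{x^2})$ and $b_m\cdot b_x=\xi''(\av{xm})$. For $b\in\R^2$, let $\mathbf G(b)=b_1\mathbf G_1+b_2\mathbf G_2$, where $\mathbf G_1,\mathbf G_2$ are independent GOE matrices with off-diagonal variance $1/N$. Differentiating the covariance of $H$ shows that the pairs $(\nabla^2H(m),\nabla^2H(x))$ and $(\mathbf G(b_m),\mathbf G(b_x))$ have the same law after compression to $\{m,x\}^\perp$. Compression is a perturbation of rank at most $4$, so it changes the normalized traces by $o(1)$ in probability.

Independent GOE matrices are asymptotically free from each other and from bounded deterministic diagonal matrices \cite[Section 5.4]{AGZ}. Hence each trace in (R2) differs by $o(1)$ in probability from its value for a semicircular family that is free from the diagonal matrices. This is uniform over deterministic $(m,x,\sigma,D)$: from any sequence of these parameters, one can extract a subsequence along which $b_m$, $b_x$ and the joint empirical law of $(\sigma_i,D_{ii})$ converge.

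We compute the free values in the usual Fock space model (see~\cite{Shl}). Let $\mathcal D=\R^N$ with inner product $\av{ff'}$, and let $\mathcal F=\bigoplus_{k\ge0}(\mathcal D\otimes\R^2)^{\otimes k}\otimes\mathcal D$. Diagonal matrices act on the leftmost factor. The matrix $\mathbf G(b)$ is represented by $\ell_b+\ell_b^*$, where
\[
\ell_bv=\mathbf 1\otimes b\otimes v,\qquad \ell_b^*(f\otimes b'\otimes v)=\av{f}(b\cdot b')\,v,\qquad\ell_b^*|_{\mathcal D}=0 .
\]
The normalized trace is represented by the vector state at $\mathbf 1\in\mathcal D$. In~\eqref{eq:R}, the subtracted term cancels the contribution of $\ell_{b_m}^*$. By induction,
\[
V_k\mathbf 1=(\sigma\otimes b_m)^{\otimes k}\otimes\sigma .
\]
Taking inner products gives~\eqref{eq:tr1}. It also gives~\eqref{eq:tr2}, whose two terms come from $\ell_{b_x}$ and $\ell_{b_x}^*$.

It remains to treat all parameters simultaneously. The map from the Gaussian coefficients to $\nabla^2H(x)$ is $CN^{-1/2}$-Lipschitz into the Frobenius norm. On the set where (R1) holds, each trace in (R2) is therefore a $C/N$-Lipschitz function of the coefficients. Extend it to the whole space with the same Lipschitz constant. By the above, the median of the extension is within $o(1)$ of the free value. By Gaussian concentration, the probability that (R1) holds and the trace misses the free value by more than $n^{-2}/2$ is at most $2e^{-N^2/(Cn^4)}$ for large $N$. Under (R1), both sides of~\eqref{eq:tr1} and~\eqref{eq:tr2} are $C$-Lipschitz in $(m,x,\sigma,D)$ for the supremum norm. A union bound over a grid of $(Cn^2)^{4N}$ points completes the proof.
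\end{proof}

The next lemma is an entropy balance for the reweighted chain. It uses the forward--backward factorization familiar from Schr\"odinger bridges~\cite{Leonard}.

\begin{lemma}\label{lem:entropy}
Suppose that Condition~\ref{cond} and (R1) hold and that $N\ge n\ge8$. For every weight $h$ and every $T>0$,
\begin{equation}\label{eq:balance}
\E_1F\ge\E_0F-\int_0^1\E_t[\partial_t\Psi_t]\,dt-\frac{C\log n}{\sqrt n},
\qquad\qquad\int_0^1\mathcal I_t\,dt\le\frac{C\sqrt n\,N}T .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\pi_t=\nu\exp(\sqrt nN(F-\Psi_t))$ be the unnormalized version of $\pi_t$. Put $f_t=p_t/\bar\pi_t$ and
\[
\mathcal E(t)=\sum_X\tilde p_t(X)\log\frac{f_t(X)}{h_t(X)} .
\]
This function is continuous on $[0,1]$. It is locally Lipschitz on $(0,1]$, where $p_t>0$. Let $\mathcal W_{XY}$ be $\bar\pi_t(X)$ times the jump rate from $X$ to $Y$, which is symmetric in $X$ and $Y$. Dropping $t$ and writing states as subscripts, the Kolmogorov equations give
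\[
h_X\partial_tp_X=\sum_Y\mathcal W_{XY}h_X(f_Y-f_X),\qquad p_X\partial_th_X=-\sum_Y\mathcal W_{XY}f_X(h_Y-h_X).
\]
For a pair $(X,Y)$, set $\alpha=f_Xh_Y$ and $\alpha'=f_Yh_X$. Then $\partial_t\tilde p_X=\sum_Y\mathcal W_{XY}(\alpha'-\alpha)$. Symmetrizing in $X$ and $Y$,
\begin{align*}
\mathcal E'(t)-\sqrt nN\,\E_t[\partial_t\Psi_t]
&=\sum_X\partial_t\tilde p_X\log\frac{f_X}{h_X}+\sum_X\big(h_X\partial_tp_X-p_X\partial_th_X\big)\\
&=\sum_{X,Y}\mathcal W_{XY}\Big[-\frac12(\alpha-\alpha')\log\frac\alpha{\alpha'}+\alpha+\alpha'-f_Xh_X-f_Yh_Y\Big].
\end{align*}
We have $\frac12(\alpha-\alpha')\log(\alpha/\alpha')\ge(\sqrt\alpha-\sqrt{\alpha'})^2$ and $\alpha\alpha'=f_Xh_Xf_Yh_Y$. The bracket is thus at most $-(\sqrt{f_Xh_X}-\sqrt{f_Yh_Y})^2$, and so
\begin{equation}\label{eq:dE}
\mathcal E'(t)\le-T\mathcal I_t+\sqrt nN\,\E_t[\partial_t\Psi_t].
\end{equation}
At the final time, since relative entropy and $\Psi_1$ are non-negative,
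\[
\mathcal E(1)=\mathrm{KL}(\tilde p_1\,\|\,\nu)-2\E_1\log h-\sqrt nN\,\E_1[F-\Psi_1]\ge-2N-\sqrt nN\,\E_1F .
\]
At time zero, $p_0/\nu=(n+1)^N$ on the support of $p_0$. The $1$-Wasserstein distance from the initial histogram to $\rho_0$ is at most $1/n+2/N$, so $\Psi_0\le C/n$ there. Hence
\[
\mathcal E(0)\le N\log(n+1)+N-\sqrt nN\,\E_0F+CN/\sqrt n .
\]
Integrating~\eqref{eq:dE} and dividing by $\sqrt nN$ yields
\[
\E_1F\ge\E_0F-\int_0^1\E_t[\partial_t\Psi_t]\,dt-\frac{C\log n}{\sqrt n}+\frac T{\sqrt nN}\int_0^1\mathcal I_t\,dt .
\]
Both claims follow, because $\mathcal I_t\ge0$, $|F|\le C_0$, and $|\partial_t\Psi_t|\le C$ by~\eqref{eq:work}.
\end{proof}

\begin{lemma}\label{lem:ibp}
Let $v_{ai}$ be functions of the state with $\sum_{a,i}\big(v_{ai}^2+(\dd_{ai}v_{ai})^2\big)\le CnN$ everywhere. Then
\begin{equation}
\bigg|\E_t\sum_{a,i}\Big[v_{ai}(\tau_{ai}-x_i^a)+(1-x_i^a\tau_{ai})\,\dd_{ai}v_{ai}\Big]\bigg|\le C\sqrt{nN\mathcal I_t}.
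\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi_{ai}=v_{ai}-x_i^a\dd_{ai}v_{ai}$ does not depend on $x_i^a$. The bracket equals $\varphi_{ai}(\tau_{ai}-x_i^a)=-2x_i^a\mathsf c_{ai}\varphi_{ai}$. Pairing $X$ with $X^{ai}$, the expectation equals
\[
-\sum_X\sum_{a,i}x_i^a\varphi_{ai}(X)\big(\tilde p_t(X)\mathsf c_{ai}(X)-\tilde p_t(X^{ai})\mathsf c_{ai}(X^{ai})\big).
\]
Factor the last difference as a difference of squares and apply Cauchy--Schwarz. Since $\mathsf c_{ai}\le1$, the result is at most $2(\mathcal I_t\,\E_t\sum_{a,i}\varphi_{ai}^2)^{1/2}$ in absolute value.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:proof1}

Define $\omega_t=n^{-1/4}+(n\mathcal I_t/N)^{1/2}$. By Lemma~\ref{lem:entropy} and $T\ge n^2$,
\begin{equation}\label{eq:omega}
\int_0^1\omega_t\,dt\le Cn^{-1/4}.
\end{equation}
It suffices to bound the integrands of~\eqref{eq:consensus} and~\eqref{eq:curvature} by $C\omega_t$ and $\varepsilon+C\omega_t$. Fix $t$. Let $\sigma$ be the vector with entries $\sigma_i=\sigma_t(m_i)$, use the notation of~\eqref{eq:R}, and put $W_a=\nabla^2H(x^a)$. Note that $G_t(\mu)=\av{\sigma}r$.

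\subsection{The update rule}

We have $\|\psi\|_{C^4}\le C$, and one flip changes $\psi$ by $O(1/(nN))$ in $C^3$. The conditional mean of $x_i^a$ under $\nu$ is $\tau^0_{ai}=(nm_i-x_i^a)/(n+1)$, which is within $2/n$ of $m_i$. By~\eqref{eq:pi},
\begin{equation}\label{eq:tau}
\tau_{ai}=\tanh\big(\operatorname{artanh}\tau_{ai}^0+\beta y^*_{ai}\big),\qquad y_{ai}^*=\dd_{ai}H(x^a)-nN\,\dd_{ai}\Psi_t .
\end{equation}
We compare $y_{ai}^*$ with
\[
y_{ai}=\partial_iH(x^a)-\psi'(m_i).
\]
A flip moves an atom of $\mu$ of mass $1/N$ by $2/n$. Since $\Psi_t$ is quadratic in $\mu$, this gives $nN\dd_{ai}\Psi_t=\psi'(m_i)+O(1/n)$. By (R1), $\dd_{ai}H(x^a)=\partial_iH(x^a)-x_i^a(W_a)_{ii}+O(N^{-1/2})$. Apply~\eqref{eq:tr2} with $k=l=0$, with the all-ones vector in place of $\sigma$, and with $D_{ii}=(W_a)_{ii}/C_0$. This gives $\sum_i(W_a)_{ii}^2\le CN/n^2$. Therefore, for every $a$,
\begin{equation}\label{eq:fields}
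\sum_iy_{ai}^2\le CN,\qquad\sum_i(y_{ai}-y_{ai}^*)^2\le CN/n^2,\qquad\sum_i|\tau_{ai}-m_i|\le C\beta N .
\end{equation}

\subsection{Consensus}

Let $f:[-1,1]\to\R$ be bounded by $C$ and $C$-Lipschitz, and put $Z_a=\av{f(m)(x^a-m)}$. Apply Lemma~\ref{lem:ibp} to $v_{ai}=Z_af(m_i)$. Here $\dd_{ai}v_{ai}=O(1/n)$, and by~\eqref{eq:fields},
\[
\sum_{a,i}v_{ai}(\tau_{ai}-x_i^a)=-N\sum_aZ_a^2+O(\beta nN).
\]
Hence $\E_t[n^{-1}\sum_aZ_a^2]\le C(\beta+\omega_t/n)\le C\omega_t^2$, and so
\begin{equation}\label{eq:Z}
\E_t\Big[\frac1n\sum_a|Z_a|\Big]\le C\omega_t .
\end{equation}
The choice $f(u)=u$ proves~\eqref{eq:consensus}.

Let $D_a$ be the diagonal matrix whose $i$-th entry is
\[
\frac{1-x_i^am_i}{1-m_i^2}=1-\frac{m_i(x_i^a-m_i)}{1-m_i^2}
\]
when $\sigma_i\neq0$, and $1$ otherwise. Then $\|D_a\|_{\rm op}\le C$ and $n^{-1}\sum_aD_a=I$. We may also take $f(u)=u\sigma_t(u)/(1-u^2)$ and $f(u)=u\sigma_t(u)^2/(1-u^2)$ in~\eqref{eq:Z}, since $\sigma_t$ vanishes near $\pm1$. Together these choices give
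\begin{equation}\label{eq:three}
\E_t\Big[\frac1n\sum_a\Big(|\av{x^am}-\av{m^2}|+|\av{D_a\sigma}-\av{\sigma}|+|\av{D_a\sigma^2}-\av{\sigma^2}|\Big)\Big]\le C\omega_t .
\end{equation}

\subsection{A second-order inequality}

Individual fields $y_{ai}$ may be large, so we do not linearize~\eqref{eq:tau}. Define
\[
\Theta(u,y)=\frac{\tanh(\beta y)}{\beta\,(1+u\tanh(\beta y))}.
\]
The addition formula for $\tanh$ gives $\tau_{ai}=\tau^0_{ai}+\beta(1-(\tau^0_{ai})^2)\,\Theta(\tau^0_{ai},y^*_{ai})$. We have $\partial_u\Theta=-\beta\Theta^2$ and $\partial_y\Theta=(1-\tanh^2\beta y)/(1+u\tanh\beta y)^2$. Hence, for $|u|\le1-\eta/2$,
\begin{equation}\label{eq:Theta}
\begin{gathered}
|\Theta|\le C\min(|y|,\beta^{-1}),\qquad|\partial_u\Theta|\le C\min(\beta y^2,|y|,\beta^{-1}),\qquad|\partial_y\Theta-1|\le C\min(1,\beta|y|),\\
|\partial_y^2\Theta|\le C\beta,\qquad|\partial_u\partial_y\Theta|\le C,\qquad|\partial_u^2\Theta|\le C\beta^{-1}.
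\end{gathered}
\end{equation}
At sites with $|m_i|\le1-\eta/2$, put
\[
\hat g_i=\frac1n\sum_c\Theta(m_i,y_{ci}),\qquad U_i=\frac1n\sum_c\partial_u\Theta(m_i,y_{ci}),\qquad J_{ai}=\partial_y\Theta(m_i,y_{ai}).
\]
At the other sites, put $\hat g_i=U_i=0$ and $J_{ai}=1$. Let $g=S\hat g$, $J_a=\diag((J_{ai})_i)$ and $\bar J_i=n^{-1}\sum_cJ_{ci}$. By~\eqref{eq:fields} and~\eqref{eq:Theta},
\begin{equation}\label{eq:small}
|g|\le C\sqrt N,\qquad|\hat g_i|+|U_i|\le C/\beta,\qquad|J_{ai}|\le C,\qquad\sum_i\big(|U_i|+|J_{ai}-1|\big)\le C\beta N .
\end{equation}
At sites with $\sigma_i\ne0$, the same bounds give
\begin{equation}\label{eq:drift}
\sum_a(\tau_{ai}-x_i^a)=\sqrt n\,(1-m_i^2)\hat g_i+O\Big(1+\beta\sum_a\big(|y_{ai}|/n+|y_{ai}-y_{ai}^*|\big)\Big).
\end{equation}
By~\eqref{eq:fields}, the error terms in~\eqref{eq:drift} form a vector of norm $O(\sqrt N)$.

Call a state-dependent matrix $\Phi$ \emph{admissible} if it is positive semidefinite and is a linear combination of at most $C$ fixed words in $W$ and $S$ of length at most $C$. The coefficients must be functions of $(\av{m^2},\av{\sigma},\av{\sigma^2})$ that are bounded by $C$ and $C$-Lipschitz. Define
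\[
Q(\Phi)=\frac1n\sum_a\trN(D_aS\Phi SW_a)-\trN\big(\diag(\psi''(m))\,S\Phi S\big).
\]
We claim that every admissible $\Phi$ satisfies
\begin{equation}\label{eq:second}
\E_t\Big[\frac{\sqrt n}N\,g^\top\Phi g+Q(\Phi)\Big]\le C\Big(\omega_t+\frac{\E_t|g|}{\sqrt N}\Big).
\end{equation}
To prove this, let $w_i=\sigma_i/(1-m_i^2)$, interpreted as zero when $\sigma_i=0$. It is a bounded Lipschitz function of $m_i$. We apply Lemma~\ref{lem:ibp} to
\[
v_{ai}=v_i=w_i(\Phi g)_i .
\]
By~\eqref{eq:drift}, the first sum in that lemma is
\begin{equation}\label{eq:firstsum}
\sum_{a,i}v_i(\tau_{ai}-x_i^a)=\sqrt n\,g^\top\Phi g+O(\sqrt N|g|).
\end{equation}

For the second sum, fix $(a,i)$. Let $\Delta$ denote the change of a quantity from $X$ to $X^{ai}$, and let a superscript $+$ denote its value at $X^{ai}$. Put $z=-2x_i^a$, so that $\Delta m_i=z/n$ and $\dd_{ai}v_i=\Delta v_i/z$. If $\sigma_i=\sigma_i^+=0$, then $\dd_{ai}v_i=0$ and~\eqref{eq:dv} below is trivial. Otherwise both $m_i$ and $m_i^+$ lie in $[-1+\eta/2,1-\eta/2]$. We have
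\begin{equation}\label{eq:product}
\Delta v_i=(\Delta w_i)(\Phi g)_i+w_i^+\big((\Delta\Phi)g\big)_i+w_i^+(\Phi^+\Delta g)_i .
\end{equation}

\emph{The change in $\Phi$.} The flip changes the coefficients of $\Phi$ by $O(1/(nN))$, changes $W$ by $O(1/(n\sqrt N))$ in operator norm, and changes $S$ by $O(1/n)\,\mathbf e_i\mathbf e_i^\top$. Telescope each word so that the factors to the right of the changed factor are evaluated at $X$. This gives $\|\Delta\Phi\|_{\rm op}\le C/n$ and
\begin{equation}\label{eq:dPhi}
\big|((\Delta\Phi)g)_i\big|\le\frac Cn\,\Gamma_i,\qquad\Gamma_i=\frac{|g|}{\sqrt N}+\sum_B|(Bg)_i| .
\end{equation}
Here $B$ runs over the terminal subwords of the words in $\Phi$, including the empty and the full words, evaluated at $X$. These matrices do not depend on $(a,i)$ and have norm at most $C$. Thus $|\Gamma|\le C|g|$. Also $|g_i|+|(\Phi g)_i|\le C\Gamma_i$.

\emph{The change in $g$.} By (R1) and the bounds on $\psi$, the vector $y_c=(y_{cj})_j$ changes by
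\[
\Delta y_c=\mathbf 1_{c=a}\big(zW_a\mathbf e_i+O(N^{-1/2})\big)-\frac zn\psi''(m_i)\mathbf e_i+O\big(n^{-2}+n^{-1}N^{-1/2}\big),
\]
with errors in Euclidean norm. In particular $|\Delta y_a|\le C$, and $|\Delta y_c|\le C/n$ for $c\ne a$. Expand $\Theta$ to first order in each term of $\hat g$. By~\eqref{eq:Theta}, the second-order terms contribute to $\Delta g$ a vector of norm $O(\beta/n+1/(n^2\beta))$. The product $\Delta\sigma_i\,\Delta\hat g_i$ is $O(1/(n^2\beta))$. Since $1/(n^2\beta)=\beta/n$ and $N\ge n^2$,
\begin{equation}\label{eq:dg}
\Delta g=\frac zn\Big[SJ_aW_a\mathbf e_i+\sigma_i\big(U_i-\bar J_i\psi''(m_i)\big)\mathbf e_i\Big]+(\Delta\sigma_i)\hat g_i\mathbf e_i+O(\beta/n),
\end{equation}
again in Euclidean norm. By~\eqref{eq:small}, $|\Delta g|\le C/(n\beta)=C\beta$.

Replacing $w_i^+\Phi^+$ by $w_i\Phi$ in the last term of~\eqref{eq:product} therefore costs $O(\beta/n)$. Since $w_i|\hat g_i|\le C|g_i|$, equations~\eqref{eq:product}--\eqref{eq:dg} give
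\begin{equation}\label{eq:dv}
\dd_{ai}v_i=\frac{w_i}n\Big[(\Phi SJ_aW_a)_{ii}-\Phi_{ii}\sigma_i\bar J_i\psi''(m_i)\Big]+O\Big(\frac{\beta+|U_i|+\Gamma_i}n\Big).
\end{equation}
The bracket is $O(1)$. Together with~\eqref{eq:small} and $|\Gamma|\le C\sqrt N$, this verifies the hypothesis of Lemma~\ref{lem:ibp}.

Multiply~\eqref{eq:dv} by $1-x_i^a\tau_{ai}\in[0,2]$ and sum over $a$ and $i$. The error terms sum to $O(\beta N+\sqrt N|g|)$. In the main terms, replacing $\tau_{ai}$ by $m_i$ costs $O(\beta N)$, by~\eqref{eq:fields}, and $(1-x_i^am_i)w_i=(D_a)_{ii}\sigma_i$. Replacing $\bar J_i$ by $1$ and $J_a$ by $I$ then costs $O(\beta N)$, because~\eqref{eq:small} bounds the trace norm of $J_a-I$ by $C\beta N$. Using $n^{-1}\sum_aD_a=I$, we obtain
\[
\sum_{a,i}(1-x_i^a\tau_{ai})\,\dd_{ai}v_i=NQ(\Phi)+O(\beta N+\sqrt N|g|).
\]
Combined with~\eqref{eq:firstsum} and Lemma~\ref{lem:ibp}, this proves~\eqref{eq:second}.

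Now take $\Phi=I$. Since $|Q(I)|\le C$ and $|g|\le C\sqrt N$, we get $\E_t|g|^2/N\le Cn^{-1/2}(1+\omega_t)$. Hence $\E_t|g|/\sqrt N\le C\omega_t$. Substituting this into~\eqref{eq:second} and discarding $g^\top\Phi g\ge0$ gives
\begin{equation}\label{eq:Q}
\E_tQ(\Phi)\le C\omega_t\qquad\text{for every admissible }\Phi .
\end{equation}

\subsection{Choice of the test matrix}

Let $\bar r=\max(r,1/K)$ and define
\[
\theta_k=K^{-1/2}\bar r^{-k}\quad(1\le k<K),\qquad\theta_0=\Big(1-\frac1K\sum_{k=1}^{K-1}(r/\bar r)^{2k}\Big)^{1/2}\in[K^{-1/2},1].
\]
These are bounded Lipschitz functions of $r^2$, and $\sum_k\theta_k^2r^{2k}=1$. Put $R=\sum_{k<K}\theta_kR_k$ and $\Phi=RR^\top$. This matrix is admissible, and $S\Phi S=\sum_{k,l}\theta_k\theta_lV_kV_l^\top$. By~\eqref{eq:tr1},
\[
\trN\big(\diag(\psi''(m))S\Phi S\big)=\av{\psi''(m)\sigma^2}+O(n^{-2})=\int\sigma_t^2\psi''\,d\mu+O(n^{-2}).
\]
Let $\vartheta=\sum_{k=0}^{K-2}\theta_k\theta_{k+1}r^{2k}\in[0,C]$. By~\eqref{eq:tr2},
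\[
\trN(D_aS\Phi SW_a)=\vartheta\,\xi''(\av{x^am})\big(\av{\sigma}\av{D_a\sigma^2}+\av{D_a\sigma}\av{\sigma^2}\big)+O(n^{-2}).
\]
By~\eqref{eq:three}, the average of this expression over $a$ differs from $2\vartheta\av{\sigma}r^2$ by at most $C\omega_t$ in expectation. Hence~\eqref{eq:Q} gives
\begin{equation}\label{eq:almost}
\E_t\Big[\vartheta\av{\sigma}r^2-\frac12\int\sigma_t^2\psi''\,d\mu\Big]\le C\omega_t .
\end{equation}
If $r\ge1/K$, then $\vartheta=(K-1)/(Kr)$, so $\vartheta\av{\sigma}r^2=(1-1/K)G_t(\mu)$, where $G_t(\mu)\le L^2\sqrt{\xi''(1)}$. If $r<1/K$, then $\vartheta\av{\sigma}r^2\ge0$ and $G_t(\mu)\le L/K$. In both cases $\vartheta\av{\sigma}r^2\ge G_t(\mu)-\varepsilon$, by~\eqref{eq:K}. Integrating~\eqref{eq:almost} and using~\eqref{eq:omega} proves~\eqref{eq:curvature}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

A schedule satisfying Condition~\ref{cond} exists by Lemma~\ref{lem:schedule} below. Fix any such schedule.

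The initial state is independent of $H$. Given $X_0$, the variable $F(X_0)$ is a centered Gaussian with variance at most $\xi(1)/N$. Put $c_0=\min\{1,\varepsilon^2/(4\xi(1))\}$. Then $\Prob(F(X_0)<-\varepsilon)\le e^{-2c_0N}$. By Markov's inequality,
\begin{equation}\label{eq:init}
\Prob\big(F(X_0)<-\varepsilon\mid H\big)\le e^{-c_0N}
\end{equation}
for all $H$ outside a set of probability at most $e^{-c_0N}$.

Fix a regular $H$ that satisfies~\eqref{eq:init}. Let $\lambda=c_0/(4C_0)$ and
\[
h(X)=\frac{e^{-\lambda NF(X)}}{\E[e^{-\lambda NF(X_1)}\mid H]} .
\]
Since $|F|\le C_0$, we have $|\log h|\le c_0N/2$. Thus $h$ is a weight, and~\eqref{eq:init} gives $\E_0F\ge-\varepsilon-C_0e^{-c_0N/2}$.

We apply Lemma~\ref{lem:work} below, then~\eqref{eq:curvature}, and then parts (iv) and (iii) of Condition~\ref{cond}:
\begin{align*}
-\int_0^1\E_t[\partial_t\Psi_t]\,dt
&\ge\int_0^1\E_t\Big[\frac12\int\sigma_t^2\psi''\,d\mu+\kappa\|\mu-\rho_t\|_*^2\Big]dt\\
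&\ge\int_0^1\E_t\big[G_t(\mu)+\kappa\|\mu-\rho_t\|_*^2\big]dt-\varepsilon-Cn^{-1/4}\\
&\ge\ALG-3\varepsilon-Cn^{-1/4}.
\end{align*}
By Lemma~\ref{lem:entropy}, it follows that $\E_1F\ge\ALG-5\varepsilon$ once $n\ge n_0$ and $N$ is large. Neither requirement involves $T$.

Finally, $\E_1\log h=\mathrm{KL}(\tilde p_1\|p_1)\ge0$, which means that
\[
\log\E\big[e^{-\lambda NF(X_1)}\mid H\big]\le-\lambda N\,\E_1F\le-\lambda N(\ALG-5\varepsilon).
\]
Markov's inequality gives $\Prob(F(X_1)<\ALG-6\varepsilon\mid H)\le e^{-\lambda\varepsilon N}$. Adding the probabilities that $H$ is not regular (Lemma~\ref{lem:reg}) or violates~\eqref{eq:init} proves the theorem.\hfill$\blacksquare$

\subsection{Lemmas used in the proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:work}
Under Condition~\ref{cond}, for every state and almost every $t$,
\[
-\partial_t\Psi_t\ge\frac12\int\sigma_t^2\psi''\,d\mu+\kappa\|\mu-\rho_t\|_*^2 .
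\]
\end{lemma}

\begin{proof}
Let $\delta=\mu-\rho_t$, $\varphi=\mathsf k*\delta$ and $A=\sigma_t^2$, so that $\psi=\kappa_t\varphi$. Fourier expansion shows that $\varphi$ belongs to the Sobolev space $H^5(\T)$, and that
\[
\int f\,d\delta=\int_\T(f\varphi+f'''\varphi''')\quad\text{for }f\in H^3(\T),\qquad\|\delta\|_*^2=\int_\T\big(\varphi^2+(\varphi''')^2\big)\ge\int_\T(\varphi'')^2 .
\]
Taking $f=A\varphi''$ and integrating by parts,
\begin{align*}
\int A\varphi''\,d\delta&=\int_\T A\varphi''\varphi+\int_\T\big(A\varphi^{(5)}+3A'\varphi^{(4)}+3A''\varphi'''+A'''\varphi''\big)\varphi'''\\
&=\int_\T\Big(A\varphi''\varphi-A(\varphi^{(4)})^2+2A''(\varphi''')^2+A'''\varphi''\varphi'''\Big)\le4L\|\delta\|_*^2 .
\end{align*}
Hence $\frac12\int A\psi''\,d\rho_t\ge\frac12\int A\psi''\,d\mu-2L\kappa_t\|\delta\|_*^2$. Substitute this into~\eqref{eq:work} and use $\kappa_t\ge\kappa$.
\end{proof}

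It remains to construct the schedule. A \emph{control} is a square-integrable, progressively measurable process $(s_t)_{t\in[0,1]}$ on a filtered probability space with a Brownian motion $B$, such that $M_t=\int_0^ts_u\,dB_u$ stays in $[-1,1]$. The filtration may be larger than that of $B$. Define
\[
q(t)=\E M_t^2,\qquad\val(s)=\int_0^1\sqrt{\xi''(t)}\,\E s_t\,dt .
\]
We use one result of El Alaoui, Montanari and Sellke. For every non-negative step function $\gamma$,
\begin{equation}\label{eq:AMS}
\sup_s\Big\{\val(s)+\frac12\int_0^1\xi''(t)\gamma(t)\big(q(t)-t\big)\,dt\Big\}\ge\mathsf P(\gamma)\ge\ALG .
\end{equation}
Indeed, \cite[Proposition 4.1 and Eq.~(4.5)]{AMS} states that the supremum over the controls adapted to $B$ with $|M_1|<1$ equals $\mathsf P(\gamma)$. Their control variable is $s_t/\sqrt{\xi''(t)}$.

The next lemma turns~\eqref{eq:AMS} into a single good control. A related convexity argument is applied in~\cite{AMS} to a minimizer of $\mathsf P$. Here no minimizer is needed.

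\begin{lemma}\label{lem:control}
For every integer $J\ge2$ there is a control with $\val(s)\ge\ALG-1/J$ and $\sup_t|q(t)-t|\le3/J$.
\end{lemma}

\begin{proof}
\emph{A rearrangement.} Given a control and times $t'<t''$, we construct a control of no smaller value whose function $q$ is unchanged outside $(t',t'')$ and convex on $[t',t'']$.

Let $Y=\int_{t'}^{t''}\sqrt{\xi''}\,dB$, a non-degenerate Gaussian that is independent of the past at time $t'$. Let $f(x,\cdot)$ be the non-decreasing map that sends the law of $Y$ to the conditional law of $M_{t''}$ given $M_{t'}=x$. Keep $M$ on $[0,t']$. On $[t',t'']$, replace it by the martingale $\tilde M_t$ of conditional expectations of $f(M_{t'},Y)$. This is a stochastic integral with values in $[-1,1]$. It satisfies $\tilde M_{t'}=M_{t'}$, and $\tilde M_{t''}$ has the law of $M_{t''}$. After $t''$, continue with a conditionally independent copy of the original control and its Brownian increments, conditioned on its martingale being equal to $\tilde M_{t''}$ at time $t''$.

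Only the contribution of $[t',t'']$ to the value changes. It was $\E[M_{t''}Y]$ and becomes $\E[f(M_{t'},Y)Y]$. The latter is no smaller, by the rearrangement inequality applied conditionally on $M_{t'}$. Expanding $f(M_{t'},\cdot)$ in Hermite polynomials gives, for $t\in[t',t'']$,
\[
\E\tilde M_t^2=\sum_{l\ge0}\alpha_l\bigg(\frac{\xi'(t)-\xi'(t')}{\xi'(t'')-\xi'(t')}\bigg)^l,\qquad\alpha_l\ge0 .
\]
This is convex in $t$, because $\xi'$ is increasing and convex.

\emph{Separation.} Let $t_k=k/J$, and let $\mathcal C\subset\R^{J+1}$ be the closure of the set of vectors $(\val(s),q(t_1),\ldots,q(t_J))$. This set is compact. It is convex, because two controls can be mixed by a coin tossed at time zero. On $[t_{k-1},t_k]$ we have $q(t)-t\le q(t_k)-t_{k-1}$. Applying~\eqref{eq:AMS} to functions $\gamma$ that are constant on these intervals gives
\[
\max_{(v,q_1,\ldots,q_J)\in\mathcal C}\Big\{v-\ALG+\sum_{k=1}^J\lambda_k(q_k-t_{k-1})\Big\}\ge0\qquad\text{for all }\lambda_1,\ldots,\lambda_J\ge0 .
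\]
Consequently $\mathcal C$ meets the orthant $\mathcal O=\{v\ge\ALG,\ q_k\ge t_{k-1}\text{ for all }k\}$. Otherwise the two sets would be strictly separated by a linear functional with non-negative coefficients. By compactness its coefficient of $v$ could be taken positive, contradicting the last display.

\emph{An extremal point.} Choose a point of $\mathcal C\cap\mathcal O$ that minimizes $\sum_kq_k$, and put $q_0=0$. We claim that $q_k\le t_k$ for all $k$. If not, let $k$ be the first index at which $q_k-t_k$ attains its positive maximum. Then $0<k<J$, because $q_J\le1$, and $q_k>(q_{k-1}+q_{k+1})/2$.

Apply the rearrangement on $[t_{k-1},t_{k+1}]$ to controls that approximate the chosen point, and pass to a convergent subsequence. This gives a point of $\mathcal C$ with no smaller $v$, with the same $q_l$ for $l\ne k$, and with $k$-th coordinate at most $(q_{k-1}+q_{k+1})/2$. Since $q_k>t_{k-1}$, a small step toward this point stays in $\mathcal C\cap\mathcal O$ and decreases $\sum_lq_l$, a contradiction.

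Thus $v\ge\ALG$ and $t_{k-1}\le q_k\le t_k$ for all $k$. Take a control within $1/J$ of this point in every coordinate. Since its function $q$ is non-decreasing, it satisfies $|q(t)-t|\le3/J$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:schedule}
For every $\xi$ and $\varepsilon\in(0,1)$ there is a schedule satisfying Condition~\ref{cond}.
\end{lemma}

\begin{proof}
We smooth the control in time and space and take its Markovian projection, as in~\cite{Gyongy}. Let $J$ be large, put $\eta=J^{-1/2}$, and take the control of Lemma~\ref{lem:control}. Extend $s$, $M$ and $q$ by zero to negative times. Let $\zeta$ be an independent delay, uniform on $[0,\eta]$, and write $\bar s_t=s_{t-\zeta}$ and $\bar M_t=M_{t-\zeta}$. Then
\begin{equation}\label{eq:delay}
\E\bar s_t^2=\frac{q(t)-q(t-\eta)}\eta\le1+6\eta,\qquad\E\bar s_t^2\ge1-6\eta\ \text{ for }t\ge\eta,\qquad|\E\bar M_t^2-t|\le4\eta .
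\end{equation}
The function $\xi''$ is non-decreasing, and the integral of $\E|s_t|$ over a set of measure $\eta$ is at most $\sqrt\eta$. Therefore
\begin{equation}\label{eq:delayval}
\int_\eta^1\sqrt{\xi''(t)}\,\E|\bar s_t|\,dt\ge\val(s)-\sqrt{\xi''(1)\eta}.
\end{equation}

Let $\varrho$ be a smooth probability density supported in $[-\eta,\eta]$. For $u\in[-1,1]$, define
\begin{align*}
\rho_t(u)&=(1-\eta)\,\E\big[\varrho\big(u-(1-2\eta)\bar M_t\big)\big]+\eta/2,\\
j_t(u)&=(1-\eta)(1-2\eta)^2\,\E\big[\bar s_t^2\,\varrho\big(u-(1-2\eta)\bar M_t\big)\big].
\end{align*}
Then $\rho_t$ is a probability density on $[-1,1]$. Put $\sigma_t=\sqrt{j_t/\rho_t}$, extended by zero to $\T$.

(i) The function $j_t$ vanishes outside $[-1+\eta,1-\eta]$. By~\eqref{eq:delay}, each $u$-derivative of $j_t$ and $\rho_t$ is bounded uniformly in $t$, and $\rho_t\ge\eta/2$. Hence each derivative of $\sigma_t^2$ is bounded uniformly in $t$. A non-negative $C^2$ function $A$ on $\T$ satisfies $(A')^2\le2A\|A''\|_\infty$, so the functions $\sigma_t$ are uniformly Lipschitz. This proves (i) for a large enough $L$.

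(ii) Apply It\^o's formula to $f\big((1-2\eta)M_{t-\zeta}+u\big)$ for fixed $\zeta$ and $u$. Then average over $\zeta$ and over $u\sim\varrho$. This gives $\int f\rho_t-\int f\rho_0=\frac12\int_0^t\int f''j_s\,ds$, which is (ii).

(iii) We have $\int\sigma_t^2\,d\rho_t=(1-\eta)(1-2\eta)^2\E\bar s_t^2$, and $|\int u^2d\rho_t-t|$ is at most an absolute constant times $\eta$. By Cauchy--Schwarz,
\[
\int\sigma_t\,d\rho_t=\int\sqrt{j_t(u)\rho_t(u)}\,du\ge(1-\eta)(1-2\eta)\,\E|\bar s_t| .
\]
Since $\sqrt{\xi''}$ is uniformly continuous, \eqref{eq:delay} and~\eqref{eq:delayval} give $\int_0^1G_t(\rho_t)\,dt\ge\ALG-o(1)$ as $J\to\infty$. Fix $J$ so that (iii) holds.

(iv) The Fourier coefficients of $\mathsf k$ are positive. Hence $\|\cdot\|_*$ metrizes weak convergence on the compact set of probability measures on $[-1,1]$, and is uniformly equivalent there to the $1$-Wasserstein distance. By (i), the functionals $G_t$ are equicontinuous for that distance. So there is $\delta_0>0$ such that $\|\mu-\rho_t\|_*\le\delta_0$ implies $G_t(\mu)\ge G_t(\rho_t)-\varepsilon$, for all $t$. Since $0\le G_t\le L^2\sqrt{\xi''(1)}$, part (iv) holds with $\kappa=L^2\sqrt{\xi''(1)}/\delta_0^2$.
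\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{sec:proofcor}

Apply Theorem~\ref{thm:main} with $T=n^2$ and some $\varepsilon\le\delta/6$. The number of updates is Poisson with mean $n^3N$, so it exceeds $2n^3N$ with exponentially small probability. The best replica has energy at least $NF(X_1)\ge(\ALG-\delta)N$.

Now suppose that $\ALG=\OPT$, and let $H^*=\max_xH(x)$. We have $\OPT>0$ because $\xi\ne0$. By the convergence $H^*/N\to\OPT$ and Gaussian concentration, $|H^*/N-\OPT|\le\varepsilon$ except with exponentially small probability. On this event and that of Theorem~\ref{thm:main}, the non-negative numbers $H^*-H(x^a)$ have average at most $7\varepsilon N$. For $\varepsilon<\OPT$, the fraction of replicas with $H^*-H(x^a)>\delta H^*$ is therefore at most $7\varepsilon/(\delta(\OPT-\varepsilon))$. This is at most $\delta$ when $\varepsilon$ is small enough.\hfill$\blacksquare$

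\end{document}
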